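# THE EXACT COST OF LEARNING FROM MOST RECENT REWARDS, WITH AN APPLICATION TO ROUTING

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative reward strength automata of Simha and Kurose store the last response to each action and reuse it at every step as though it were new. We ask what this reuse costs when rewards change arbitrarily. Consider all automata whose action probabilities are the gradient of a convex function of the accumulated stored rewards. With $K$ actions and $T$ steps, the least worst-case regret in this class is $(1+o(1))\sqrt{(K-1)T\ln T}$. Reuse therefore forces a logarithm that ordinary bandit algorithms avoid. We also determine exactly how forgetting lowers this cost. A recency-weighted automaton removes the logarithm and has logarithmic regret in stationary environments, even when responses are lost at unknown, action-dependent rates.

## 1. Introduction

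Simha and Kurose [9] proposed automata that update every action probability from the most recent reward of every action. They were motivated by non-stationary environments, and they introduced a measure of the reward lost during learning. Their analysis and experiments, however, concern stationary environments. In a changing environment a stored reward can be badly out of date, most of all for a rarely selected action. It is natural to ask how much reward such an automaton must lose.

Without restrictions on the learner, the optimal regret is of order $\sqrt{KT}$ [3,4]. It is attained by applying the gradient of a convex potential to accumulated reward estimates [2,3,12]. These estimates divide each response by the probability of obtaining it. The last observed response appears in [5,10], but as a prediction inside an estimate of this kind. Zimmert and Marinov [11] avoid the division and obtain regret $O(\sqrt{KT\ln T})$; their $O(\sqrt{KT})$ algorithm rescales responses by the square roots of the probabilities. A waiting time replaces the reciprocal of a probability in [8], and repeated updates compensate for rare actions in [1]. None of these works determines what is possible when stored rewards are used without correction.

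Our main result settles this, including the leading constant, for convex potentials. The main work is a lower bound that holds for every such potential and uses only reward sequences fixed in advance. The result also measures the effect of forgetting: discounting at rate $T^{-1-c}$ multiplies the optimal regret by $\sqrt{\min(2c,1)}$, and discounting at rate $1/T$ removes the logarithm.

Section 2 gives the model. Section 3 presents the algorithms and theorems, including the exact order of the regret of algorithm G1 of [9] with two actions. Section 4 treats routing with lost acknowledgments, and section 5 concludes. The theorems are proved in the Appendix.

## 2. S-Model Automata in Arbitrary Environments

There are $K\ge2$ actions. The automaton stores a vector $s(n)\in[0,1]^K$. Its initial value $s(0)=r(0)$ is supplied by the environment, as it would be by one trial of each action. Step $n=1,\dots,T$ proceeds as follows.

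- The automaton computes a probability vector $P(n)$ from $s(0),\dots,s(n-1)$.
- The environment chooses $r(n)\in[0,1]^K$, possibly at random and depending on the past.
- An action $I_n$ is drawn from $P(n)$, independently of $r(n)$ given the past, and earns $r_{I_n}(n)$.
- This response replaces component $I_n$ of $s(n-1)$, giving $s(n)$.

We also allow the response to action $i$ to arrive only with probability $\rho_i>0$, independently of everything else. If it is lost, the reward is still earned but $s$ is unchanged. Except in Lemma 1, Theorem 2 and section 4, all $\rho_i$ equal 1.

The regret against action $j$ is
$$R_j=E\sum_{n=1}^T\big(r_j(n)-r_{I_n}(n)\big).$$
The *worst-case regret* $\mathcal R$ is the supremum of $R_j$ over $j$ and over environments. In a stationary environment whose best action $j$ has mean $\mu$, the expected fractional reward ratio of [9] is $1-R_j/(\mu T)$.

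We write $e_j$ for a unit vector and $\mathbf 1$ for the vector of ones. The *spread* of a vector $x$ is $\max x-\min x$.

## 3. Relative Reward Strength Algorithms and Their Cost

### 3.1 The Error in Old Information

The following lemma separates the regret on the stored rewards from the error caused by their age.

**LEMMA 1:** The expected total reward differs from $E\sum_n\langle P(n),s(n-1)\rangle$ by at most $\sum_i1/\rho_i$. If $w(n)=1/P_j(n)$ is bounded, then
$$R_j\le E[A+B/\rho_j]+\sum_i1/\rho_i,\tag{1}$$
where
$$A=\sum_{n=1}^T\langle e_j-P(n),s(n-1)\rangle,\qquad B=\sum_{n=1}^T\big(s_j(n)-s_j(n-1)\big)w(n).$$
Moreover, with $w(0)=K$ and $\Delta w(n)=w(n)-w(n-1)$,
$$B\le\tfrac12\Big(K+w(T)+\sum_n|\Delta w(n)|\Big),\qquad B\le K+\sum_n(\Delta w(n))_+.\tag{2}$$

**PROOF:** Given the past and $r(n)$, the mean of $s_i(n)-s_i(n-1)$ is $\rho_iP_i(n)(r_i(n)-s_i(n-1))$. Dividing by $\rho_i$ and summing over $i$ and $n$ gives the first claim. Taking $i=j$ and dividing by $\rho_jP_j(n)$ gives $E\sum_n(r_j(n)-s_j(n-1))=E[B]/\rho_j$, and hence (1).

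For any constant $t$, summation by parts gives
$$B=(s_j(T)-t)w(T)-(s_j(0)-t)K-\sum_n(s_j(n-1)-t)\Delta w(n).$$
The choices $t=1/2$ and $t=1$ give (2). □

### 3.2 Update Algorithms

A *potential automaton* with forgetting rate $\gamma\in[0,1)$ sets $X(0)=0$ and
$$X(n)=(1-\gamma)X(n-1)+s(n-1),\qquad P(n)=\nabla\Phi(X(n)).\tag{3}$$
Here $\Phi:\mathbb R^K\to\mathbb R$ is any differentiable convex function whose gradients are probability vectors. It may depend on $T$ and need not be symmetric. The gradient condition implies $\Phi(x+t\mathbf 1)=\Phi(x)+t$, so only relative reward strengths matter.

This class includes exponential weights and the usual regularized and perturbed leader rules [2], applied to stored rewards. Algorithm G1 with a constant stepsize follows (3), with $\gamma=0$ and a locally quadratic potential, until it meets its probability floor. We treat G1 separately.

The following algorithms attain our upper bounds. In each, $\lambda$ is the unique number above all components of the state that makes the probabilities sum to one.

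**Algorithm H1.** Given $\eta,\gamma\ge0$, not both zero, update $X$ by (3) and put
$$P_i(n)=\frac1{\psi(\lambda-X_i(n))},\qquad \psi(d)=\eta d+\frac{\gamma d^2}{2}.$$

**Algorithm H2.** Given $\rho\in(0,1]$, put $\kappa_n=\sqrt{K+\rho n/16}$ and $\gamma_n=\rho/(8\kappa_n^2)$. Starting from $Y(0)=0$, put
$$Y(n)=(1-\gamma_n)Y(n-1)+\gamma_ns(n-1),\qquad P_i(n)=\frac1{\kappa_n^2(\lambda-Y_i(n))^2}.$$

This method of normalization comes from [3]. The two terms of $\psi$ correspond to the logarithmic barrier [7,10] and the Tsallis entropy [2,3,12].

### 3.3 Cost Incurred During Learning

**THEOREM 1:** Fix $K\ge2$ and $c\in(0,\infty]$. Let $\gamma=T^{-1-c}$, where $c=\infty$ means $\gamma=0$, and let $\theta=\min(c,1/2)$. As $T\to\infty$, the potential automata with forgetting rate $\gamma$ satisfy
$$\inf_\Phi\mathcal R=(1+o(1))\sqrt{2\theta(K-1)\,T\ln T}.$$
The upper bound is attained by H1. The lower bound holds even if the environment is restricted to deterministic reward sequences.

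In contrast, H1 with $\gamma=1/T$ and $\eta=0$ has $\mathcal R\le4\sqrt{2KT}+3K$ whenever $T\ge2K$.

**PROOF:** (see Appendix, sections 6.1 and 6.2)

At rate $1/T$ the oldest term of $X(T)$ still has at least $1/e$ of the weight of the newest. This mild forgetting achieves what no choice of potential can achieve without it.

The constant has an informal explanation. Suppose that an action trailing by $D$ is selected with probability $p(D)$. Rewards that alternate every $D$ steps produce $T/(2D)$ recoveries of this action, each unnoticed for about $1/p(D)$ steps. Keeping the resulting error below $b$ requires $p(D)\ge T/(2bD)$. This applies from $D\approx\sqrt T$ up to $D\approx T^{1/2+\theta}$, where either the horizon is reached or forgetting compensates for the error. A final run favoring one action then costs $(K-1)\int p(D)\,dD$. The total is $b+(K-1)\theta T\ln T/(2b)$, whose minimum is the stated value.

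Algorithm H2 needs no knowledge of the horizon and also adapts to stationary environments.

**THEOREM 2:** Suppose that $\rho_i\ge\rho$ for all $i$. For every $T$, algorithm H2 has
$$\mathcal R\le20\sqrt{KT/\rho}+18K/\rho.$$
If the reward vectors are independent and identically distributed, with a unique best action $j$ and gaps $\Delta_i=E[r_j(1)-r_i(1)]$, then the same algorithm has
$$R_j\le\frac{100(1+\ln T)}{\rho}\sum_{i\ne j}\frac1{\Delta_i}+\frac{36K}{\rho}.$$

**PROOF:** (see Appendix, section 6.3)

Finally, consider G1 with two actions, constant stepsize $a>0$, floor $q\in[0,1/2)$ and $P(0)=(1/2,1/2)$. To obtain $P(n)$, it transfers probability $\frac a2|s_1(n-1)-s_2(n-1)|$ to the action with the larger stored reward. The transfer is omitted if it would leave the other action with probability at most $q$.

**THEOREM 3:** For this algorithm, $\inf_{a,q}\mathcal R=\Theta(T^{3/4})$.

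**PROOF:** (see Appendix, section 6.4)

Thus G1, suitably tuned, has vanishing average regret in every environment. The lower bound in Theorem 3 uses an environment that reacts to the automaton.

## 4. Application to Routing

As in [9], let the actions be routes, with rewards reported in end-to-end acknowledgments. Suppose that an acknowledgment on route $i$ returns with an unknown probability $\rho_i$, independently of the reward. The usual unbiased estimate divides by $\rho_iP_i(n)$, so it requires knowledge of $\rho_i$.

This is a special case of the stochastic feedback graphs of Esposito et al. [6]. They estimate the unknown probabilities and obtain regret $\sqrt{KT/\min_i\rho_i}$ up to logarithmic factors. They also prove that order $\sqrt{KT/\rho}$ is necessary for large $T$ when responses arrive with probability $\rho$.

Theorem 2 attains this order with no logarithmic factor and adds a logarithmic bound for stationary networks. Unlike the method of [6], H2 needs a lower bound $\rho$ on the return probabilities. It estimates none of them, because a route that reports less often has each report reused for correspondingly longer.

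## 5. Conclusions

For potential automata without forgetting, the optimal worst-case cost of learning from most recent rewards is asymptotically $\sqrt{(K-1)T\ln T}$. Forgetting reduces the constant according to Theorem 1, and at rate $1/T$ it restores the optimal order $\sqrt{KT}$.

Our lower bound is for fixed $K$ and a potential that does not change during the run. Time-varying potentials, and the best constant at forgetting rate $1/T$, remain to be studied.

## 6. Appendix

### 6.1 The Lower Bound in Theorem 1

Normalize $\Phi(0)=0$ and write $p=\nabla\Phi$. Then $\Phi$ is nondecreasing in each coordinate, $\Phi(x)\le\max x$, and $p$ is continuous and unchanged by shifts along $\mathbf 1$.

In this subsection $\mathcal R$ is the worst-case regret over deterministic sequences. Put $\Lambda=\ln T$. We may assume $\mathcal R\le\sqrt{KT\Lambda}$, since otherwise the bound holds. Throughout, $T$ is large, and asymptotic estimates are uniform in everything except $K$ and $c$. We use the following notation.

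1. The scales are
$$S=2\sqrt{KT\Lambda},\quad W=\lceil S\Lambda^2\rceil,\quad M=\lceil S\Lambda^3\rceil,\quad L=\lfloor T^{1/2+\theta}/\Lambda\rfloor.$$
They satisfy
$$L=o(T),\qquad\gamma TL=o(\sqrt T),\qquad\ln\frac{L}{M\Lambda^3}=(\theta+o(1))\Lambda.\tag{4}$$
2. For $D\ge0$, let $G_i(D)=D-\Phi(De_i)=-\Phi(-D(\mathbf 1-e_i))$. This is nonnegative and nondecreasing in $D$.
3. Let $g_n=\sum_{m=0}^{n-1}(1-\gamma)^m$, so that $(1-\gamma T)n\le g_n\le n$ for $n\le T$.
4. The true discounted rewards are $Z(0)=0$ and $Z(n)=(1-\gamma)Z(n-1)+r(n)$.

An action *leads by $t$* in a vector if its component exceeds every other component by at least $t$.

**LEMMA 2:** Let $r(0),\dots,r(N)$ be deterministic, with $N\le T$, and suppose its components change $J$ times in total. For every $j$,
$$\mathcal R\ge E\Big[Z_j(N)-\Phi(X(N))-\gamma\sum_{n<N}\big(\max X(n)-Z_j(n)\big)\Big]-J-K-3.$$

**PROOF:** Appending zero rewards shows that the regret over these $N$ steps is at most $\mathcal R$.

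Put $P(0)=p(0)$ and $v(n)=X(n)-X(n-1)=s(n-1)-\gamma X(n-1)$. Then $\|v(n)\|_\infty\le1$. Since $s$ changes at most $J$ times, the total variation of $v$ in this norm is at most $J+\gamma T\le J+1$.

Convexity gives $\sum_n\langle P(n-1),v(n)\rangle\le\Phi(X(N))$. Summation by parts gives $\sum_n\langle P(n)-P(n-1),v(n)\rangle\le J+3$. Hence
$$\sum_{n=1}^N\langle P(n),s(n-1)\rangle\le\Phi(X(N))+\gamma\sum_{n<N}\max X(n)+J+3.$$
Now use the first claim of Lemma 1 and the identity $\sum_{n=1}^Nr_j(n)=Z_j(N)+\gamma\sum_{n<N}Z_j(n)$. □

We next show that small regret forces pointwise bounds on the action probabilities.

**LEMMA 3:** Let $x$ have spread at most $0.6T$.

(a) We have $\max x-\langle p(x),x\rangle\le S$. In particular, an action that leads by $2S$ has probability at least $1/2$.

(b) If $\max x-x_j\le7L$, then $p_j(x)\ge1/(21S)$.

**PROOF:** (a) The constant sequence $e_i$ has $X(n)=Z(n)=g_ne_i$. Lemma 2 therefore gives
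$$G_i(g_T)\le\mathcal R+K+3\le S.\tag{5}$$
Choose $i$ with $x_i=\max x$. Since $x\ge x_i\mathbf 1-g_T(\mathbf 1-e_i)$, we have $\Phi(x)\ge\max x-S$. Convexity gives $\langle p(x),x\rangle\ge\Phi(x)$.

(b) Shift $x$ so that $y=x-Le_j$ has minimum zero. Put $N=\lfloor0.9T\rfloor$ and $v=y/g_N\in[0,3/4]^K$. Use reward $v$ at steps $0,\dots,N$. Then raise component $j$ to 1 for another $50L$ steps, leaving the others unchanged.

Along this sequence $X\le Z$. In $Z$, action $j$ never trails by more than $9L$, and it finally leads by $L$. Let $\tau$ count the added steps $n$ with $s_j(n-1)=v_j$. At the end, $Z_j-X_j\ge\tau/5$. Lemma 2 and (4) give
$$E\min(\tau/5,L)\le\mathcal R+o(\sqrt T)\le S.$$

Thus, with probability at least $1/2$, action $j$ is selected within the first $m_0=\lceil10S\rceil$ added steps. Up to and including the step of that selection, $X(n)=g_nv$. By the union bound, some $y'=(1+\sigma)y$ with $0\le\sigma\le2m_0/T$ satisfies $p_j(y')\ge1/(2m_0)$.

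Convexity gives $\langle p(x)-p(y'),Le_j-\sigma y\rangle\ge0$. Using $\langle p(y'),y\rangle\le\max x$ and part (a), we get
$$L\big(p_j(y')-p_j(x)\big)\le\sigma\langle p(y')-p(x),y\rangle\le\sigma\big(S+Lp_j(x)\big).$$
Since $\sigma=o(1)$ and $\sigma S/L=O(\Lambda/L)=o(1/S)$, the claim follows. □

**The alternating sequences.** Fix distinct actions $i,j$ and an integer $D\in[M\Lambda^3,L]$. Fix an integer vector $x$ with
$$x_i=0,\qquad x_j=-D,\qquad -D\le x_k\le-D/2\quad(k\ne i,j).\tag{6}$$
Put $C=\lfloor(T-10L)/(2D)\rfloor=(1-o(1))T/(2D)$.

At each step one of $i,j$ is *paid*: its reward is 1 and the other's is 0. The schedule has three parts.

- Pay $j$ at steps $0,\dots,4M$.
- Run $C$ cycles, each paying $i$ for $D$ steps and then $j$ for $D$ steps. Let $t^*$ be the last step of these cycles.
- Pay a fixed action $l\in\{i,j\}$ for $4L$ more steps, ending at step $N\le T$.

Every other action $k$ has reward 0 through step $n_k=-2x_k-D\in[0,D]$, and reward $1/2$ afterwards. The two choices of $l$ give sequences that agree through $t^*$.

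Subtract $n/2$ from each undiscounted total $\sum_{m=1}^nr_k(m)$. The results are $z(n)$ for $j$, $-z(n)$ for $i$, and $-\min(n,n_k)/2$ for the others. Here $z$ rises to $2M$, alternates between $2M$ and $2M-D/2$, and ends at $2M\pm2L$. All these quantities are at most $3L$ in absolute value. By summation by parts, they differ from the components of $Z(n)-\frac12g_n\mathbf 1$ by at most $3\gamma TL=o(\sqrt T)$. Consequently:

(i) At the last step before $i$ or $j$ ceases to be paid, that action leads in $Z$ by $(2-o(1))M$.

(ii) The spread of $Z$ is at most $7L$, and $\max Z\le(1/2+o(1))T$. At time $N$, action $l$ leads by $L+2M$.

(iii) At the middle of each cycle, $Z$ is within $5M$ of a shift of $x$ in the maximum norm.

Define the error $\mathcal E=Z-X$ and the accumulated underestimate
$$U_k(n)=\sum_{m=1}^n\big(r_k(m)-s_k(m-1)\big)_+.$$
Since $\mathcal E_k(n)=(1-\gamma)\mathcal E_k(n-1)+r_k(n)-s_k(n-1)$, we have $\mathcal E_k\le U_k$. The next lemma shows that overestimates cannot cancel much of $U_k$.

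**LEMMA 4:** There is a deterministic $\zeta=o(\sqrt T)$ such that, with probability $1-O(T^{-2})$,
$$\mathcal E_k(n)\ge\min(U_k(n),M)-\zeta\qquad\text{for all }k\text{ and }n\le N,\tag{7}$$
and $U_k(N)\le W$ for all $k\ne i,j$.

**PROOF:** Put $m=\lceil\Lambda^2\rceil$ and $\zeta=\gamma TM+(C+1)m=o(\sqrt T)$. For (7), it suffices to bound by $\zeta$ the deficits
$$\delta_k=\min(U_k,M)-\min(\mathcal E_k,M).$$

Consider a step with $r_k(n)\ge s_k(n-1)$. Discounting lowers $\min(\mathcal E_k,M)$ by at most $\gamma M$. Adding the same nonnegative number to the error and to $U_k$ cannot increase the deficit, because the error is the smaller of the two. So $\delta_k$ increases by at most $\gamma M$. At any other step it increases by at most $1+\gamma M$.

These other steps occur in intervals, which we call *overruns*. An overrun starts when $k\in\{i,j\}$ ceases to be paid, and ends once $k$ is selected or paid again. Each action has at most $C+1$ overruns, each of length at most $5L$.

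Suppose that an overrun of $k$ starts just after time $t$, and that all deficits at time $t$ are at most $\zeta$. Then $0\le X(t)\le Z(t)+\zeta\mathbf 1$. By (ii), the spread of $X$ stays below $0.6T$ for the next $W$ steps. We distinguish three cases.

CASE 1: $\mathcal E_k(t)\le3M/2$. By (i), action $k$ leads in $X(t)$ by $M/3$, and hence by $2S$ for the next $m$ steps. By Lemma 3(a), the overrun lasts at most $m$ steps, except with conditional probability $2^{-m}$.

CASE 2: $3M/2<\mathcal E_k(t)\le6L$. By (i), action $k$ trails by at most $7L$ for the next $W$ steps. By Lemma 3(b), the overrun lasts at most $W$ steps, except with conditional probability $e^{-\Lambda^2/21}$. Its error then stays above $(1-\gamma T)3M/2-W\ge M$, so its deficit stays zero.

CASE 3: $\mathcal E_k(t)>6L$. During the overrun the error stays above $(1-\gamma T)6L-5L\ge M$, so again the deficit stays zero.

If none of the exceptional events occurs, induction on time gives $\delta_k\le\zeta$ throughout. Their total probability is $O(T^{-2})$.

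Finally, let $k\ne i,j$. Up to time $n_k+W$, the spread of $X$ is at most $2L$. By Lemma 3(b), action $k$ is selected within $W$ steps after its only reward change, except with probability $e^{-\Lambda^2/21}$. □

Put
$$b_k=\mathcal R+\sqrt T-G_k(L).$$
By (5) and the assumed bound on $\mathcal R$, we have $0<b_k\le S$.

**LEMMA 5:** For every $x$ satisfying (6), with $h=\lfloor D/\Lambda\rfloor$,
$$\Phi(x+he_j)-\Phi(x)\ge(1-o(1))\frac{hT}{2Db_j}.$$

**PROOF:** We first bound the underestimates. On the event (7), property (ii) gives $\max X(n)-Z_l(n)\le8L$ for all $n$, and
$$X(N)\le\big(Z_l(N)-\min(U_l(N),M)+\zeta\big)\mathbf 1-L(\mathbf 1-e_l).$$
Hence $Z_l(N)-\Phi(X(N))\ge\min(U_l(N),M)+G_l(L)-\zeta$.

Apply Lemma 2 to action $l$. Outside the event (7), the expression inside its expectation is $O(T)$. Also $J=O(C+K)=o(\sqrt T)$. Since $U_l$ is nondecreasing, we obtain
$$E\min(U_l(t^*),M)\le b_l.\tag{8}$$
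The two sequences agree through $t^*$, so (8) holds for both $l=i$ and $l=j$ for the same process.

By Markov's inequality and Lemma 4, with probability $1-o(1)$ we have $U_k(t^*)<M$ for every $k$, and $\|\mathcal E(n)\|_\infty\le M$ for every $n\le t^*$. Call this event $\mathcal G$.

On $\mathcal G$, the stored reward of $j$ is zero at the middle of every cycle, since an overrun of length $D$ would take $\mathcal E_j$ below $-M$. Action $j$ is then selected within $M$ steps, because $U_j(t^*)<M$. By (iii), $X$ stays within $7M$ of a shift of $x$ during this wait.

Let $\bar p$ be the maximum of $p_j$ over $\|y-x\|_\infty\le7M$. Mark a step $n\le t^*$ if
$$r_j(n)=1,\qquad s_j(n-1)=0,\qquad U_j(n)\le M,\qquad P_j(n)\le\bar p.$$
Whether a step is marked is known before its action is drawn. At most $\min(U_j(t^*),M)$ steps are marked. By (8), the expected number of selections of $j$ at marked steps is at most $\bar p\,b_j$. On $\mathcal G$ there are $C$ such selections. Therefore
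$$\bar p\ge(1-o(1))\frac{T}{2Db_j}.$$

Let $y$ attain $\bar p$. Convexity gives $\Phi(y+he_j)-\Phi(y)\ge h\bar p$. It remains to move from $y$ to $x$.

Within distance $h+7M$ of $x$, action $i$ leads by $D/4$, so Lemma 3(a) gives $1-p_i\le4S/D$. In that region the function $u\mapsto\Phi(u)-u_i$ is therefore Lipschitz in the maximum norm, with constant $8S/D$. Hence
$$\Phi(x+he_j)-\Phi(x)\ge h\bar p-112MS/D.$$
The last term is at most $112S/\Lambda^3$, whereas $hT/(2Db_j)\ge T/(3\Lambda S)=S/(12K\Lambda^2)$. This proves the claim. □

**PROOF (of the lower bound):** Choose $i$ to minimize $G_i(L)$, so that $b_j\le b_i$ for all $j$. Start from $-D(\mathbf 1-e_i)$ and raise the coordinates other than $i$ by $h$, one at a time. Lemma 5 applies to each move, and gives
$$G_i(D)-G_i(D-h)\ge(1-o(1))\frac{(K-1)T}{2b_i}\ln\frac D{D-h}.$$
Start with $D=L$ and replace $D$ by $D-\lfloor D/\Lambda\rfloor$ until it falls below $M\Lambda^3$. Summing and using (4),
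$$G_i(L)\,b_i\ge(1-o(1))\frac{\theta(K-1)T\Lambda}{2}.$$
It follows that
$$\mathcal R+\sqrt T=G_i(L)+b_i\ge2\sqrt{G_i(L)b_i}\ge(1-o(1))\sqrt{2\theta(K-1)T\Lambda}.\qquad\square$$

### 6.2 The Upper Bounds in Theorem 1

Define $d_0>0$ by $\psi(d_0)=K$, and put $\Psi(d)=\int_{d_0}^d dt/\psi(t)$. Algorithm H1 is the potential automaton with
$$\Phi(x)=\min_{\lambda>\max x}\Big[\lambda-d_0-\sum_i\Psi(\lambda-x_i)\Big].$$
Indeed, the bracket is jointly convex, its minimizer is the normalizing value $\lambda(x)$, and $\partial_i\Phi=1/\psi(\lambda-x_i)$. Also $\Phi(0)=0$.

**LEMMA 6:** Suppose that $\eta\le1$, $\gamma\le1/T$ and $T\ge2K$. With $\Gamma=d_0+(K-1)\Psi(d_0+T)$, algorithm H1 has
$$\mathcal R\le(1+\gamma T)(\Gamma+\eta T/2)+3K.$$

**PROOF:** Write $d_i(n)=\lambda(X(n))-X_i(n)$ and $F(n)=X_j(n)-\Phi(X(n))$. An action with the largest $X_i(n)$ has probability at least $1/K$, so it has $d_i(n)\le d_0$. All others have $d_i(n)\le d_0+T$. Hence $F(n)\le\Gamma-d_j(n)$.

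Convexity gives
$$\langle P(n),s(n-1)\rangle\ge\Phi(X(n))-\Phi((1-\gamma)X(n-1))\ge\Phi(X(n))-(1-\gamma)\Phi(X(n-1)).$$
Therefore
$$A\le F(T)+\gamma\sum_{n<T}F(n)\le(1+\gamma T)\Gamma-d_j(T)-\gamma\sum_{n<T}d_j(n).\tag{9}$$

The function $\lambda$ is nondecreasing in each coordinate and commutes with shifts. The components of $X(n)-X(n-1)$ lie in $[-\gamma T,1]$, so $|d_j(n)-d_j(n-1)|\le1+\gamma T\le2$. Since $w=\psi(d_j)$,
$$\tfrac12|\Delta w(n)|\le(1+\gamma T)\eta/2+\gamma d_j(n-1)+2\gamma.$$
Also $\gamma d_0\le\sqrt{2K\gamma}\le1$, so $w(T)\le2d_j(T)$. The first bound in (2) now gives
$$B\le K/2+2+(1+\gamma T)\eta T/2+d_j(T)+\gamma\sum_{n<T}d_j(n).$$
The last two terms cancel against (9), and (1) completes the proof. □

**PROOF (of the upper bounds):** For $\gamma=T^{-1-c}$, take $\eta=\sqrt{2\theta(K-1)\ln T/T}$. Then $d_0\sim K/\eta$. We may bound the integral by dropping the quadratic term of $\psi$, or by extending it to infinity. This gives
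$$\eta\Psi(d_0+T)\le\ln\Big(1+\min\Big\{\frac T{d_0},\frac{2\eta}{\gamma d_0}\Big\}\Big)=(\theta+o(1))\ln T,$$
where the second entry is infinite if $\gamma=0$. Lemma 6 gives the asserted constant.

For $\gamma=1/T$ and $\eta=0$, we have $d_0=\sqrt{2KT}$ and $\Psi\le2T/d_0$. Thus $\Gamma\le2\sqrt{2KT}$, and Lemma 6 gives $\mathcal R\le4\sqrt{2KT}+3K$. □

### 6.3 Proof of Theorem 2

Fix $j$ and let $P(0)$ be uniform. Put
$$u_i(n)=P_i(n)^{-1/2},\qquad f(P)=\sum_i\sqrt{P_i}-1,\qquad Q_n=\sum_{i\ne j}\sqrt{P_i(n)}.$$
Then $0\le f(P(n))\le Q_n$.

*The term $A$.* The vector $P(n)$ maximizes $\langle P-e_j,Y(n)\rangle+2f(P)/\kappa_n$ over probability vectors. The maximum is
$$V_n=\big(u_j(n)-1+f(P(n))\big)/\kappa_n\ge0.$$
Substituting the recursion for $Y$ and using $\kappa_n\ge\kappa_{n-1}$ gives
$$V_n\le(1-\gamma_n)V_{n-1}+\gamma_n\big[2f(P(n))/\kappa_n-\langle e_j-P(n),s(n-1)\rangle\big].$$
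Divide by $\gamma_n$ and sum. Since $1/\gamma_n=8K/\rho+n/2$ and $V_0\le2$,
$$A\le\frac{16K}\rho+\sum_{n=1}^T\Big(\frac{2f(P(n))}{\kappa_n}-\frac{V_n}2\Big)\le\frac{16K}\rho+\sum_{n=1}^T\frac{3Q_n-(u_j(n)-1)}{2\kappa_n}.\tag{10}$$

*The term $B$.* Fix $n$. Put $\epsilon=\kappa_n\gamma_n=\rho/(8\kappa_n)$ and $1-\beta=(1-\gamma_n)\kappa_n/\kappa_{n-1}$. Since $\kappa_{n-1}/\kappa_n=\sqrt{1-\gamma_n/2}$, we have $0\le\beta\le\gamma_n$, and so $\beta\sqrt K\le\epsilon$. For some $\nu$ independent of $i$,
$$u_i(n)=(1-\beta)u_i(n-1)-\epsilon s_i(n-1)+\nu.$$

We claim that $0\le\nu\le2\epsilon$. If $\nu<0$, every probability would increase. If $\nu>\epsilon+\beta\sqrt K$, then $u_i(n)>(1-\beta)u_i(n-1)+\beta\sqrt K$ for every $i$, and convexity of $u^{-2}$ would give $\sum_iP_i(n)<1$. This proves the claim. As $u_i\ge1$, it follows that
$$(1-2\epsilon)u_i(n-1)\le u_i(n)\le u_i(n-1)+2\epsilon.$$

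The upper inequality gives $\Delta w(n)\le4\epsilon u_j(n)$. If $Q_n\ge1/2$, this is at most $4\epsilon(u_j(n)-1+2Q_n)$.

The lower inequality gives $P_i(n-1)\ge(1-4\epsilon)P_i(n)$. Summing over $i\ne j$ yields $P_j(n-1)-P_j(n)\le4\epsilon Q_n^2$. If $Q_n<1/2$, then $P_j(n)\ge3/4$, and so $(\Delta w(n))_+\le4\epsilon Q_n^2/P_j(n)^2\le4\epsilon Q_n$.

In both cases $(\Delta w(n))_+\le4\epsilon(u_j(n)-1+2Q_n)$. By (2),
$$\frac B{\rho_j}\le\frac K\rho+\sum_{n=1}^T\frac{u_j(n)-1+2Q_n}{2\kappa_n}.$$

*The regret.* Combine this with (1) and (10), and use $\kappa_n\ge\sqrt{\rho n}/4$:
$$R_j\le\frac{18K}\rho+10\,E\sum_{n=1}^T\sum_{i\ne j}\sqrt{\frac{P_i(n)}{\rho n}}.\tag{11}$$
Since $Q_n\le\sqrt K$, the first claim follows.

For the second we use the self-bounding argument of [10,12]. In the stationary case, $R_j=E\sum_n\sum_{i\ne j}\Delta_iP_i(n)$. Subtract this identity from twice (11), and apply
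$$20\sqrt{P/(\rho n)}-\Delta_iP\le\frac{100}{\rho n\Delta_i}.$$
Summing over $n$ and $i\ne j$ gives the result. □

### 6.4 Proof of Theorem 3

*Upper bound.* Write $y_n=1-P_j(n)$. A step whose transfer is made contributes
$$\frac2a y_n(y_{n-1}-y_n)\le\frac{y_{n-1}^2-y_n^2}{a}$$
to $A$. A step whose transfer is omitted contributes at most $q+a/2$. Also $|\Delta w(n)|\le a/(2q^2)$ when $q>0$. Lemma 1 gives
$$\mathcal R\le\frac1{4a}+\Big(q+\frac a2+\frac a{2q^2}\Big)T+4.$$
This is $O(T^{3/4})$ for $a=T^{-3/4}$ and $q=T^{-1/4}$.

*Lower bound.* We may assume $\mathcal R\le T/32$. Let action 2 always have reward $1/2$, and let action 1 have rewards in $\{0,1\}$, with $s_1(0)=0$. Then $P_1$ moves on a grid through $1/2$ with spacing $\alpha=a/4$. Let $p_0>0$ be the least grid point above $q$.

The constant reward $r_1=0$ gives regret $\frac12\sum_nP_1(n)$, where $P_1(n)=\max(p_0,1/2-\alpha n)$. This is at least $p_0T/2$ and at least $\frac18\min(T,\lfloor1/(4\alpha)\rfloor)$. Hence
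$$p_0\le2\mathcal R/T\le1/16,\qquad1/\alpha\le32\mathcal R+4.\tag{12}$$

Let $p_1\le1/2$ be the least grid point at or above $8p_0$. Consider the environment that starts with $r_1=0$, switches to $r_1=1$ whenever $P_1$ reaches $p_0$, and switches back when $P_1$ reaches $p_1$. The initial descent takes at most $1/(2\alpha)$ steps. Afterwards, waits at $p_0$ alternate with excursions above it.

Let $\omega$ be the expected number of steps spent at $p_0$ up to time $T$. Each excursion is started by a selection of action 1 at such a step, so the expected number of excursions is at most $p_0\omega$.

In an excursion, each grid point strictly between $p_0$ and $p_1$ is visited first with reward 1 and later with reward 0. There are at most $7p_0/\alpha$ such points. The regret is the expected sum of $(1-P_1(n))(r_1(n)-1/2)$, so the two visits cancel. If the horizon cuts off the second visit, the net contribution is nonnegative.

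Once $p_1$ is reached, action 1 is selected after at most $1/p_1$ steps on average, and the descent begins. An excursion thus spends at most $2/p_1\le1/(4p_0)$ steps, on average, at or above $p_1$. Counting regret and time respectively gives
$$\mathcal R\ge\Big(\frac{1-p_0}2-\frac18\Big)\omega-\frac1{4\alpha}\ge\frac\omega4-\frac1{4\alpha},\qquad T\le\frac1{2\alpha}+\omega\Big(\frac54+\frac{14p_0^2}\alpha\Big).$$
By (12), the first inequality gives $\omega=O(\mathcal R+1)$. The second then gives $T=O\big(\mathcal R+1+(\mathcal R+1)^4/T^2\big)$. Therefore $\mathcal R=\Omega(T^{3/4})$. □
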